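# Reliability of work extraction with a bounded coherence reference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Watanabe, Regula, Tomamichel and Takagi showed that the error exponent of work extraction is governed by the sandwiched Rényi divergence under thermal operations and by the Petz Rényi divergence under Gibbs-preserving operations. We study the Gibbs-preserving channels that a thermal operation can implement by consuming a finite-dimensional reference system of limited coherence. For a one-parameter family of coherence measures, we find the exact single-letter error exponent for every finite-dimensional i.i.d. input, every coherence budget, and all positive work rates except at most two threshold values. The two known exponents are the endpoints of this formula. We also strengthen their separation for coherent inputs, at rates where the Gibbs-preserving exponent is finite and positive. No reference whose mean energy is linear in the number of copies attains that exponent, and approaching it within $\delta$ costs energy $\Theta(\log(1/\delta))$ per copy. A reference of sublinear mean energy gives no advantage over thermal operations.

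---

***Introduction.***— Thermal operations (TO) and Gibbs-preserving operations (GPO) extract work from many copies of a state $\rho$ at the same optimal rate, the relative entropy $D(\rho\|\tau)$ to the thermal state $\tau$ [2]. Watanabe, Regula, Tomamichel and Takagi [1] found that they differ in reliability. At work rate $r$, the optimal error decays with exponent

$$
B_{\rm GPO}(\rho;r)=\sup_{0<\alpha<1}\tfrac{1-\alpha}{\alpha}\big(\overline D_\alpha(\rho\|\tau)-r\big),\qquad
B_{\rm TO}(\rho;r)=\sup_{0<\alpha<1}\tfrac{1-\alpha}{\alpha}\big(\widetilde D_\alpha(\rho\|\tau)-r\big),
\tag{1}
$$

where $\overline D_\alpha$ and $\widetilde D_\alpha$ are the Petz and sandwiched Rényi divergences.

These formulas describe two extremes. Thermal operations have no access to a phase reference, while a Gibbs-preserving operation can require unbounded coherence to implement [3,4]. An actual apparatus has an imperfect reference. Equation (1) does not say what such an apparatus can achieve, or whether the separation survives its use.

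In this work we answer both questions. We determine the reliability function exactly under a coherence constraint on the reference, in terms of a family of Rényi divergences that joins $\overline D_\alpha$ to $\widetilde D_\alpha$. We then constrain the mean energy of the reference instead, and find the order of the energy needed to close the gap.

Earlier work on the sandwiched exponent concerns symmetric or pinched hypothesis testing [5,6] and inputs of unknown phase [7,8]. Hayashi and Cheng [9] treat unitary-covariant measurements. These exponents involve no external reference. Finite references have been studied for work yield [10,11] and for measurement precision [12], and Bunth and Vrana [13] included copies of a reference frame in the strong converse regime of hypothesis testing. Our converse adapts the method of Nussbaum and Szkoła [14], and our protocols start from the trace inequality of Audenaert et al. [15]. All proofs are in the Appendices.

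***Quantum thermodynamics with a reference.***— All systems are finite-dimensional and logarithms are natural. The system has dimension $d$, and we choose its zero of energy so that $\tau=e^{-\beta H}$. Its $n$ copies do not interact, and $\tau_n:=\tau^{\otimes n}$. A thermal operation adds a thermal ancilla, applies an energy-conserving unitary and discards a subsystem. Limits of such channels are included.

We use the battery of Ref. [1], a two-level system with thermal state $\mu_m=\frac{m-1}{m}|0\rangle\langle0|+\frac1m|1\rangle\langle1|$. Preparing $|1\rangle$ counts as extracting work $\beta^{-1}\log m$.

An *assisted protocol* consists of a reference system $R$ with any Hamiltonian $H_R$, a state $\eta$ of $R$, and a thermal operation $\Phi$ from the $n$ copies and $R$ to the battery, such that

$$
\Phi(\tau_n\otimes\eta)=\mu_m .\tag{2}
$$

Its error is $\varepsilon=1-\langle1|\Phi(\rho^{\otimes n}\otimes\eta)|1\rangle$. Condition (2) says that $\Phi(\cdot\otimes\eta)$ is Gibbs-preserving, so the reference cannot charge the battery on its own. This is the implementation model of Ref. [4]. A sequence of protocols has *rate* $\liminf\frac1n\log m_n$ and *exponent* $\liminf-\frac1n\log\varepsilon_n$.

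We measure the coherence of $\eta$ by its overlap with its imaginary-time translate. For $0\le v<\infty$, let

$$
C_v(\eta):=-\log\sup\sum_j\pi_j\,
\frac{\langle\eta_j|e^{-v\beta H_R/2}|\eta_j\rangle^2}{\langle\eta_j|e^{-v\beta H_R}|\eta_j\rangle},
\tag{3}
$$

where the supremum runs over pure-state decompositions $\eta=\sum_j\pi_j|\eta_j\rangle\langle\eta_j|$. This quantity vanishes on incoherent states and cannot increase under time-translation-covariant channels. It is nondecreasing in $v$, with $C_0=0$, and it is controlled by the energy fluctuations of the reference:

$$
C_v(\eta)\le\log\big\langle e^{v\beta|H_R-\langle H_R\rangle|}\big\rangle_\eta .\tag{4}
$$

A bound on $C_v$ therefore admits fluctuations on the scale $k_BT/v$.

***Interpolating Rényi divergences.***— For $0<\alpha<1$ and $0\le u<\infty$, put

$$
s_\alpha:=\frac{1-\alpha}{\alpha},\qquad \rho_u:=\tau^{u/2}\rho\,\tau^{u/2},\qquad
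Q(\alpha,u):=\operatorname{Tr}\big[\rho_u^{\alpha}\,\tau^{1-\alpha-\alpha u}\big].
$$

For $v\in[0,\infty]$ and real $r$, define

$$
D^{(v)}_\alpha(\rho\|\tau):=\frac{\log Q(\alpha,\min\{v,s_\alpha\})}{\alpha-1},\qquad
E_v(r):=\sup_{0<\alpha<1}s_\alpha\big(D^{(v)}_\alpha(\rho\|\tau)-r\big).
\tag{5}
$$

The divergence $D_\alpha^{(v)}$ is nonincreasing in $v$. It equals $\overline D_\alpha$ at $v=0$ and $\widetilde D_\alpha$ for $v\ge s_\alpha$, so $E_0$ and $E_\infty$ are the two expressions in Eq. (1). Traces of the form $Q(\alpha,u)$ are known from the inequality of Bebiano, Lemos and da Providência [16,17].

Let $r_v:=\lim_{\alpha\to0}D^{(v)}_\alpha(\rho\|\tau)$. The function $E_v$ is infinite below $r_v$ and finite above it. We have $0\le r_v\le r_0=D_{\min}(\rho\|\tau)$, so all these thresholds vanish when $\rho$ has full rank.

***One-shot performance of assisted work extraction.***— Take eigendecompositions $\rho_u=\sum_a\ell_a|a\rangle\langle a|$ and $\tau=\sum_it_i|i\rangle\langle i|$, with complete orthonormal bases. Define

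$$
p_u(a,i):=\ell_a\,t_i^{-u}\,|\langle a|i\rangle|^2,\qquad q_u(a,i):=t_i\,|\langle a|i\rangle|^2 .
$$

Both are probability distributions, and $\sum p_u^\alpha q_u^{1-\alpha}=Q(\alpha,u)$. At $u=0$ they are the Nussbaum–Szkoła distributions.

**Proposition 1.** *(i) Every assisted protocol satisfies, for all $u\ge0$ and $\lambda>0$,*

$$
\varepsilon+\frac{\lambda}{m}\ \ge\ \frac12\,e^{-C_u(\eta)}\sum\min\{p_u^{\otimes n},\lambda q_u^{\otimes n}\}.\tag{6}
$$

*(ii) For each finite $v\ge 0$ there are pure references $\eta_{n,v}$, independent of $\rho$ and of dimension polynomial in $n$, for which the right side of Eq. (4) is $O(\log n)$. For every $\alpha\in(0,1)$ and $m\ge2$, they admit a protocol with*

$$
\varepsilon\le \mathrm{poly}(n)\,\exp\!\big[s_\alpha\big(\log m-nD^{(v)}_\alpha(\rho\|\tau)\big)\big],\tag{7}
$$

*where the polynomial does not depend on $m$. This protocol satisfies $\Phi(\tau_n\otimes\omega)=\mu_m$ for every state $\omega$ of $R$. For $v=\infty$, Eq. (7) holds with a trivial reference $\eta_{n,\infty}$.*

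The energy distribution of $\eta_{n,v}$ has a sharp upper edge and a tail proportional to $e^{v\beta H_R}$ towards low energies. No commensurability of the system's energy levels is needed.

***Error exponent of assisted work extraction.***— For $v\in[0,\infty]$ and $0\le c<\infty$, let $B_{v,c}(\rho;r)$ be the supremum of the exponent over protocol sequences of rate at least $r$ with

$$
\limsup_{n\to\infty}\tfrac1nC_u(\eta_n)\le c\quad\text{for all finite }u\le v.\tag{8}
$$

For finite $v$, this is just the constraint at $u=v$.

**Theorem 2.** *For every state $\rho$, every $v\in[0,\infty]$ and $c\ge0$, and every $r>0$ with $r\ne r_0$ and $r-c\ne r_v$,*

$$
B_{v,c}(\rho;r)=\min\big\{E_0(r),\ c+E_v(r-c)\big\}.\tag{9}
$$

*For sublinear coherence, $c=0$, only $r\neq r_v$ is required, and*

$$
B_{v,0}(\rho;r)=\sup_{0<\alpha<1}\frac{1-\alpha}{\alpha}\Big(D^{(v)}_\alpha(\rho\|\tau)-r\Big).\tag{10}
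$$

At $v=0$, the theorem shows that the Gibbs-preserving exponent can be reached by thermal operations with an explicit reference. At $v=\infty$ and $c=0$, it extends the converse for thermal operations to a larger class of protocols.

Equation (10) does not depend on the particular form of the measure (3). By Eq. (4) and Proposition 1(ii), for finite $v$ it also gives the optimal exponent among references with $\langle e^{v\beta|H_R-\langle H_R\rangle|}\rangle=e^{o(n)}$.

The formula also determines when a reference starts to help.

**Proposition 3.** *Let $[\rho,\tau]\ne0$ and $r_0<r<D(\rho\|\tau)$. Then $v_*:=-\partial_rB_{\rm TO}(\rho;r)$ exists and is positive. The function $v\mapsto B_{v,0}(\rho;r)$ decreases continuously and strictly from $B_{\rm GPO}(\rho;r)$ to $B_{\rm TO}(\rho;r)$ on $[0,v_*]$, and is constant for $v\ge v_*$.*

The slope of the thermal reliability function thus sets a critical fluctuation scale $k_BT/v_*$. References confined to this scale leave the exponent unchanged, while every larger scale allows a strict improvement.

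***Energy cost of reliability.***— We now drop the coherence constraint and limit only the mean energy. Let $B^{[\kappa]}(\rho;r)$ be the supremum of the exponent over protocol sequences of rate at least $r$ with $\limsup\frac1n\beta\langle H_R\rangle_{\eta_n}\le\kappa$. Here energy is measured from the ground state of $R$.

**Theorem 4.** *Let $[\rho,\tau]\ne0$ and $r_0<r<D(\rho\|\tau)$. There is a constant $a>1$, depending only on $\rho$, $\tau$ and $r$, such that*

$$
a^{-1}\kappa\ \le\ B^{[\kappa]}(\rho;r)-B_{\rm TO}(\rho;r)\ \le\ a\kappa\qquad(0\le\kappa\le1),\tag{11}
$$

$$
a^{-1}e^{-a\kappa}\ \le\ B_{\rm GPO}(\rho;r)-B^{[\kappa]}(\rho;r)\ \le\ a\,e^{-\kappa/a}\qquad(0\le\kappa<\infty).\tag{12}
$$

At these rates, the strict separation of Ref. [1] therefore persists for every reference of extensive energy, whatever its Hamiltonian or dimension. Reducing the gap to $\delta$ requires, and is possible with, energy $\Theta(\log(1/\delta))$ per copy as $\delta\to0$.

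***Discussion.***— The Petz and sandwiched exponents of work extraction are the ends of one exactly solvable family, whose parameter describes the coherence available to the apparatus. This gives each $D_\alpha^{(v)}$ an operational role. It also quantifies the cost of using Gibbs-preserving operations as a model: in the regime of Theorem 4, their reliability is attainable only with superextensive energy, although the approach to it is exponentially fast in the energy per copy.

Several questions remain. We have not determined $B^{[\kappa]}$ exactly for $0<\kappa<\infty$, and Theorem 2 makes no claim at its two threshold rates. Our protocols also consume the reference, and we have not studied the reliability attainable when it must be returned.

---

# Appendices

## Appendix A: Preliminaries

### 1. Known results

We abbreviate $D=D(\rho\|\tau)$ and omit the arguments of the other divergences. Both $\overline D_\alpha$ and $\widetilde D_\alpha$ are nonnegative and nondecreasing in $\alpha$, and tend to $D$ as $\alpha\to1$. A test $0\le T\le I$ is *invariant* if it commutes with the total Hamiltonian. We use three further facts.

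**(F1)** If $\Phi$ is a thermal operation into the battery, then $\Phi^\dagger(|1\rangle\langle1|)$ is invariant, by time-translation covariance. Conversely, suppose an invariant test $T$ accepts the thermal state with probability $1/m$. Then
$$X\mapsto\operatorname{Tr}[TX]\,|1\rangle\langle1|+\operatorname{Tr}[(I-T)X]\,|0\rangle\langle0|$$
is a thermal operation. It is a dephasing in a joint eigenbasis of $T$ and the Hamiltonian, followed by a classical Gibbs-preserving map. See Ref. [18] and the proof of Proposition 1 in Ref. [1].

**(F2)** [15] Let $A,B\ge0$, and let $T$ project onto the positive part of $A-B$. Then $\operatorname{Tr}A(I-T)+\operatorname{Tr}BT\le\operatorname{Tr}A^\alpha B^{1-\alpha}$ for $0<\alpha<1$.

**(F3)** [19] If $Y\ge0$, $\|X\|\le1$ and $0<\alpha<1$, then $(X^\dagger YX)^\alpha\ge X^\dagger Y^\alpha X$.

### 2. The coherence measure

**Lemma S.1.** *Let $\Lambda(v):=\log\operatorname{Tr}[\eta\, e^{-v\beta H_R}]$.*

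*(a) For $u\le v$, we have $0\le C_u(\eta)\le C_v(\eta)\le\Lambda(v)-2\Lambda(v/2)$. Equation (4) holds.*

*(b) $C_v$ vanishes on incoherent states and does not increase under covariant channels.*

*(c) If $H_R\ge0$, $u_0>0$ and $u_j=2^{-j}u_0$, then $\sum_{j=0}^{N-1}C_{u_j}(\eta)/u_j\le\beta\langle H_R\rangle_\eta$ for every $N\geq1$.*

*Proof.* (a) For a pure state, $C_v=\Lambda(v)-2\Lambda(v/2)$. This vanishes at $v=0$ and has derivative $\Lambda'(v)-\Lambda'(v/2)\ge0$, since $\Lambda$ is convex. Each ratio in Eq. (3) is therefore at most one and nonincreasing in $v$. The upper bound follows from the Cauchy–Schwarz inequality in the form

$$
\sum_j\frac{x_j^2}{y_j}\ge\frac{(\sum_jx_j)^2}{\sum_jy_j}.\tag{A1}
$$

Jensen's inequality gives $-2\Lambda(v/2)\le v\beta\langle H_R\rangle$, which yields Eq. (4).

(b) An incoherent state is a mixture of energy eigenvectors, for which the ratio is one. The Choi operator of a covariant channel is block diagonal in the energy difference. The channel thus has Kraus operators with $H'X_j=X_j(H_R+\omega_j)$, where $H'$ is the output Hamiltonian.

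Put $K=e^{-v\beta H_R/2}$. For a pure input $|\eta\rangle$, each nonzero output component $X_j|\eta\rangle$ contributes $\langle X_j^\dagger X_jK\rangle^2/\langle X_j^\dagger X_jK^2\rangle$ to the sum in Eq. (3). By Eq. (A1), these contributions total at least $\langle K\rangle^2/\langle K^2\rangle$. For a mixed input, apply this to each member of a decomposition.

(c) The quantity $F(v):=-\Lambda(v)/v$ lies in $[0,\beta\langle H_R\rangle]$. By (a), $C_v/v\le F(v/2)-F(v)$, and the sum telescopes. ∎

### 3. The interpolating divergences

Since $\rho_u$ has constant rank, $\rho_u^\alpha$ is locally a contour integral around the nonzero spectrum. Hence $Q$ is jointly smooth in $(\alpha,u)$. Its non-strict monotonicity for $u\le s_\alpha$ follows from Ref. [16]. We need the following strict, differential form.

**Lemma S.2.** *If $[\rho,\tau]\ne0$, then $\partial_uQ(\alpha,u)$ is positive for $u<s_\alpha$, zero at $u=s_\alpha$, and negative for $u>s_\alpha$. If $[\rho,\tau]=0$, it vanishes identically.*

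*Proof.* Put $\gamma=1-\alpha-\alpha u$, $Y=\log\tau$ and $F_\xi=\rho_u(\rho_u+\xi)^{-1}$. With the measure $d\mu=\pi^{-1}\sin(\pi\alpha)\,\xi^{\alpha-1}d\xi$ on $(0,\infty)$,

$$
\rho_u^\alpha=\int F_\xi\,d\mu,\qquad \alpha\rho_u^\alpha=\int(F_\xi-F_\xi^2)\,d\mu .
$$

From $\partial_u\rho_u=\frac12(Y\rho_u+\rho_uY)$ we get $\partial_uF_\xi=\frac12(YF_\xi+F_\xi Y)-F_\xi YF_\xi$. Its norm is $O(\min\{1,\xi^{-1}\})$, locally uniformly in $u$, so we may differentiate under the integral. Using also $\partial_u\tau^\gamma=-\alpha Y\tau^\gamma$,

$$
\begin{aligned}
\partial_uQ&=\int\operatorname{Tr}\big[\tau^\gamma YF_\xi^2-\tau^\gamma F_\xi YF_\xi\big]\,d\mu\\
&=\frac12\int\sum_{i,j}|\langle i|F_\xi|j\rangle|^2\,(t_i^\gamma-t_j^\gamma)(\log t_i-\log t_j)\,d\mu .
\end{aligned}
$$

Every nonzero term has the sign of $\gamma=\alpha(s_\alpha-u)$. For $\gamma\ne0$, the sum vanishes exactly when $[F_\xi,\tau]=0$, which is equivalent to $[\rho,\tau]=0$. ∎

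In particular, $\widetilde D_\alpha\le D^{(v)}_\alpha\le\overline D_\alpha$. For finite $v$, the threshold is $r_v=-\log\operatorname{Tr}[\Pi_{\operatorname{supp}\rho_v}\tau]$.

Write $f_v(\alpha,x):=s_\alpha(D_\alpha^{(v)}-x)$. For $x>r_v$, this tends to $-\infty$ as $\alpha\to0$ and to $0$ as $\alpha\to1$. Thus $E_v$ is finite, nonnegative and convex on $(r_v,\infty)$, and hence continuous there. If also $x<D$, then $f_v(\alpha,x)>0$ for $\alpha$ near one, so the supremum is attained in $(0,1)$.

**Lemma S.3.** *Let $r_v<x<D$ and $E=E_v(x)$, and let $\alpha_*$ maximize $f_v(\cdot,x)$. Put $u=\min\{v,s_{\alpha_*}\}$ and $\phi(\alpha)=\log Q(\alpha,u)$. Then*

$$
\phi(\alpha_*)=-\alpha_*E-(1-\alpha_*)x,\qquad\phi'(\alpha_*)=x-E.\tag{A2}
$$

*Proof.* Let $\psi(\alpha)=\log Q(\alpha,\min\{v,s_\alpha\})$. Since $\partial_uQ$ vanishes at $u=s_\alpha$, both one-sided derivatives of $\psi$ at $\alpha_*$ equal $\phi'(\alpha_*)$. Also $\psi(\alpha_*)=\phi(\alpha_*)$. The function $\psi(\alpha)+\alpha E+(1-\alpha)x$ is nonnegative and vanishes at $\alpha_*$, so its derivative vanishes there too. ∎

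## Appendix B: One-shot bounds (Proof of Proposition 1)

### 1. Converse

*Proof of Proposition 1(i).* It suffices to treat $n=1$ and apply the result to $n$ copies with product eigenbases. Let $T$ be any invariant test and $S=I-T$.

First suppose that $\eta$ is pure. Put $K=e^{-u\beta H_R/2}$ and $|\zeta\rangle=K|\eta\rangle/\|K|\eta\rangle\|$. Since $S$ commutes with $\tau^{u/2}\otimes K$,

$$
\langle i,\zeta|\,S\,(\tau^{-u/2}\otimes I)\,|a,\eta\rangle=t_i^{-u/2}\,\langle i,\eta|S|a,\zeta\rangle .
$$

Write $\rho=\sum_a\ell_a\tau^{-u/2}|a\rangle\langle a|\tau^{-u/2}$. Using $S\ge S^2$ and Bessel's inequality for the orthonormal vectors $|i,\zeta\rangle$, we obtain

$$
\operatorname{Tr}S(\rho\otimes\eta)\ge\sum_{a,i}\ell_at_i^{-u}\,|\langle i,\eta|S|a,\zeta\rangle|^2 .
$$

The same argument with $T\ge T^2$ and the vectors $|a,\zeta\rangle$ gives

$$
\operatorname{Tr}T(\tau\otimes\eta)\ge\sum_{a,i}t_i\,|\langle i,\eta|T|a,\zeta\rangle|^2 .
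$$

For each $(a,i)$, the two amplitudes add up to $\langle i|a\rangle\langle\eta|\zeta\rangle$. Since $|x|^2+|y|^2\ge\frac12|x+y|^2$,

$$
\operatorname{Tr}S(\rho\otimes\eta)+\lambda\operatorname{Tr}T(\tau\otimes\eta)\ge\tfrac12|\langle\eta|\zeta\rangle|^2\sum\min\{p_u,\lambda q_u\}.
$$

The factor $|\langle\eta|\zeta\rangle|^2$ is the ratio in Eq. (3). The left side is linear in $\eta$, so for mixed $\eta$ we average over a decomposition and take the supremum. Finally, choose $T=\Phi^\dagger(|1\rangle\langle1|)$ and use (F1) and Eq. (2). ∎

### 2. From a trace bound to a thermal operation

Let $\mathcal P$ be the pinching with respect to the total Hamiltonian of the $n$ copies and $R$. Define

$$
\Omega_\alpha(n,\eta):=\operatorname{Tr}\big[\mathcal P(\rho^{\otimes n}\otimes\eta)^\alpha\,(\tau_n^{1-\alpha}\otimes I)\big].
$$

By operator concavity of $x^\alpha$, replacing $\mathcal P$ with a finer pinching that fixes $\tau_n\otimes I$ can only increase this trace. In particular,

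$$
\Omega_\alpha(n_1+n_2,\eta_1\otimes\eta_2)\le\Omega_\alpha(n_1,\eta_1)\,\Omega_\alpha(n_2,\eta_2).\tag{B1}
$$

**Lemma S.4.** *For every $\eta$, $\alpha\in(0,1)$ and $m\ge2$, there is an invariant test $T$ with $\operatorname{Tr}T(\tau_n\otimes\omega)=1/m$ for all states $\omega$, and*

$$
\operatorname{Tr}(I-T)(\rho^{\otimes n}\otimes\eta)\le(4m)^{s_\alpha}\,\Omega_\alpha(n,\eta)^{1/\alpha}.
$$

*By (F1), this test defines an assisted protocol with the same error.*

*Proof.* Apply (F2) to $A=\mathcal P(\rho^{\otimes n}\otimes\eta)$ and $B=\lambda\tau_n\otimes I$, with $\lambda^\alpha=4m\Omega_\alpha$. The resulting projector $T_0$ is invariant, obeys the stated error bound, and satisfies $\operatorname{Tr}T_0(\tau_n\otimes I)\le1/(4m)$. It remains to enlarge $T_0$ so that the acceptance probability is exactly $1/m$.

The map $\mathcal M(X):=\operatorname{Tr}_{\rm sys}[(\tau_n\otimes I)X]$ is positive and unital. It sends invariant operators to operators commuting with $H_R$. Put $W=\mathcal M(T_0)$ and $S_0=I-T_0$, so that $\|W\|\le\operatorname{Tr}W\le1/(4m)$.

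On the real space of Hermitian operators $g$ on $R$ that commute with $H_R$, consider the linear map

$$
\mathcal N(g):=\mathcal M\big(S_0(I\otimes g)S_0\big)=g-Wg-gW+\mathcal M\big(T_0(I\otimes g)T_0\big).
$$

It satisfies $\|\mathcal N(g)-g\|\le3\|W\|\|g\|\le\frac38\|g\|$, so it has an inverse of norm at most $8/5$. Hence $g':=(1-\frac1m)\mathcal N^{-1}(W)$ has norm less than $1/m$, and $g:=I/m-g'$ satisfies $0\le g\le I$.

Since $\mathcal N(I)=I-W$, we get $\mathcal N(g)=I/m-W$. The invariant test $T:=T_0+S_0(I\otimes g)S_0$ therefore satisfies $T_0\le T\le I$ and $\mathcal M(T)=I/m$. ∎

### 3. A compression inequality

At fixed total energy, the reference acts on the input as a filter. The next lemma controls this filter using a bound on only one side of a given energy level. Its first step resembles Lemma 2 of Ref. [17].

**Lemma S.5.** *Let $P_-,P_0,P_+$ be orthogonal projectors summing to $I$, and let $G\ge0$ commute with them. Suppose that $GP_0=P_0$ and $G^2P_+\ge P_+/M$ for some $M\ge1$. Then, for $A\ge0$ and $0<\alpha<1$,*

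$$
\operatorname{Tr}P_0(GAG)^\alpha\le M^{1-\alpha}\operatorname{Tr}(I-P_+)A^\alpha .
$$

*Proof.* Put $P=P_0+P_+$. With the inverse taken on the range of $P$, the operator $X=M^{-1/2}G^{-1}P$ is a Hermitian contraction. By (F3), $M^{-\alpha}(PAP)^\alpha\ge X(GAG)^\alpha X$. Tracing against $P_0$ gives

$$
\operatorname{Tr}P_0(GAG)^\alpha\le M^{1-\alpha}\operatorname{Tr}P_0(PAP)^\alpha .
$$

Eigenvalue interlacing gives $\operatorname{Tr}(PAP)^\alpha\le\operatorname{Tr}A^\alpha$. Fact (F3) with $X=P$ gives $\operatorname{Tr}P_+(PAP)^\alpha\ge\operatorname{Tr}P_+A^\alpha$. Subtracting these yields $\operatorname{Tr}P_0(PAP)^\alpha\le\operatorname{Tr}(I-P_+)A^\alpha$. ∎

### 4. Lattice references

Let $h\in\mathbb R^d$ list the eigenvalues of $\beta H$. A *type* is a vector $k$ of $d$ nonnegative integers summing to $n$. Let $\Pi_k$ project onto the product energy eigenvectors with occupation numbers $k$, so that $\tau_n\Pi_k=e^{-h\cdot k}\Pi_k$. There are at most $(n+1)^d$ types.

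Given a probability distribution $w$ with finite support $\mathcal Z\subset\mathbb Z^d$, define a reference by

$$
\beta H_R=\sum_{z\in\mathcal Z}(h\cdot z)|z\rangle\langle z|,\qquad|\eta\rangle=\sum_{z\in\mathcal Z}\sqrt{w(z)}\,|z\rangle .
$$

Call $y$ a *lower neighbour* of $z$ if $y=z+k-j$ for some types $k,j$, and $h\cdot y\le h\cdot z$. In that case $\|y-z\|_1\le2n$ and $h\cdot(z-y)\le n\Delta$, where $\Delta:=\max_ih_i-\min_ih_i$. For $z\in\mathcal Z$, set

$$
M_u(z):=\max_{y}\frac{w(z)e^{-uh\cdot z}}{w(y)e^{-uh\cdot y}}\in[1,\infty],
$$

with the maximum over the lower neighbours of $z$.

**Lemma S.6.** *For $0\le u\le s_\alpha$,*

$$
\Omega_\alpha(n,\eta)\le(n+1)^d\sum_{z\in\mathcal Z}w(z)^\alpha\min\big\{Q(\alpha,s_\alpha)^n,\ M_u(z)^{1-\alpha}Q(\alpha,u)^n\big\}.\tag{B2}
$$

*Proof.* Replace $\mathcal P$ by the finer pinching according to the value of $\nu=k+z\in\mathbb Z^d$. The partial isometry $\sum_{k:\,\nu-k\in\mathcal Z}\Pi_k\otimes|\nu-k\rangle$ identifies the block $\nu$ of $\rho^{\otimes n}\otimes\eta$ with $F_\nu\rho^{\otimes n}F_\nu$, where $F_\nu=\sum_j\sqrt{w(\nu-j)}\,\Pi_j$. Therefore

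$$
\Omega_\alpha(n,\eta)\le\sum_k\sum_{z\in\mathcal Z}e^{-(1-\alpha)h\cdot k}\operatorname{Tr}\Pi_k\big(F_{k+z}\,\rho^{\otimes n}F_{k+z}\big)^\alpha .
$$

Fix $k$ and $z$. Put $A=\rho_u^{\otimes n}$ and $G=(w(z)e^{uh\cdot k})^{-1/2}F_{k+z}\tau_n^{-u/2}$, so that

$$
F_{k+z}\,\rho^{\otimes n}F_{k+z}=w(z)e^{uh\cdot k}\,GAG .
$$

On the range of $\Pi_j$, the operator $G^2$ equals $w(y)e^{-uh\cdot y}/(w(z)e^{-uh\cdot z})$ with $y=z+k-j$. If $M_u(z)$ is finite, Lemma S.5 applies with $P_0=\Pi_k$, $P_+=\sum_{h\cdot j>h\cdot k}\Pi_j$ and $M=M_u(z)$. Writing $\gamma=1-\alpha-\alpha u\ge0$, the term $(k,z)$ is at most

$$
w(z)^\alpha M_u(z)^{1-\alpha}e^{-\gamma h\cdot k}\operatorname{Tr}(I-P_+)A^\alpha\le w(z)^\alpha M_u(z)^{1-\alpha}Q(\alpha,u)^n .
$$

The last step uses $e^{-\gamma h\cdot k}(I-P_+)\le\tau_n^\gamma$.

For the other entry of the minimum, repeat the argument with $u=s_\alpha$. Then $\gamma=0$, so we may take $P_+=0$ and $M=1$. ∎

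*Proof of Proposition 1(ii).* For finite $v$, let $\eta_{n,v}$ be the lattice reference with

$$
\mathcal Z=\{z:\|z\|_1\le n^3,\ h\cdot z\le0\},\qquad w(z)\propto e^{vh\cdot z-\|z\|_1/n}.
$$

The size $|\mathcal Z|$ is polynomial in $n$. The normalizing sum is at least one, because of the term $z=0$.

It follows that $\langle e^{-v\beta H_R}\rangle\le|\mathcal Z|$, and Jensen's inequality gives $e^{-v\beta\langle H_R\rangle}\le|\mathcal Z|$. Since $H_R\le0$, we have $|H_R-\langle H_R\rangle|\le-H_R-\langle H_R\rangle$. The right side of Eq. (4) is thus at most $2\log|\mathcal Z|$.

We claim that

$$
\Omega_\alpha(n,\eta_{n,v})\le\mathrm{poly}(n)\,Q(\alpha,\min\{v,s_\alpha\})^n.\tag{B3}
$$

If $v\ge s_\alpha$, use the first entry of the minimum in Eq. (B2). This also covers $v=\infty$, with $\mathcal Z=\{0\}$.

If $v<s_\alpha$, take $u=v$. When $\|z\|_1\le n^3-2n$, every lower neighbour of $z$ lies in $\mathcal Z$, and $M_v(z)\le e^2$. Every other $z$ has $w(z)\le e^{2-n^2}$. Since $Q(\alpha,s_\alpha)\le1$, these remaining points contribute a superexponentially small amount.

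This proves Eq. (B3), and Lemma S.4 completes the proof. ∎

## Appendix C: Reliability function (Proofs of Theorem 2 and Proposition 3)

### 1. The exact exponent

**Lemma S.7.** *Consider protocols defined for infinitely many $n$, of rate at least $r$ and satisfying Eq. (8). If $r-c>r_v$, then*

$$\limsup-\tfrac1n\log\varepsilon_n\le c+E_v(r-c).$$

*Proof.* First suppose $r-c>D$. Choose $x\in(D,r)$ and apply Eq. (6) with $u=0$ and $\lambda=e^{nx}$. Since $D(p_0\|q_0)=D$, the sum on the right tends to one by the law of large numbers. Also $\lambda/m_n\to0$. Hence $\liminf\varepsilon_n\ge1/2$, and the claim holds.

Otherwise, take $x\in(r_v,r-c)$, and let $E,\alpha_*,u,\phi$ be as in Lemma S.3. Consider the distribution $\hat p=p_u^{\alpha_*}q_u^{1-\alpha_*}/Q(\alpha_*,u)$. By Eq. (A2),

$$
D(\hat p\|q_u)=\alpha_*\phi'(\alpha_*)-\phi(\alpha_*)=x,\qquad
D(\hat p\|p_u)=(\alpha_*-1)\phi'(\alpha_*)-\phi(\alpha_*)=E .
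$$

By the law of large numbers, both $e^{nE}p_u^{\otimes n}$ and $e^{nx}q_u^{\otimes n}$ are at least $e^{-o(n)}\hat p^{\otimes n}$ on a set whose $\hat p^{\otimes n}$-probability tends to one. Equation (6) with $\lambda=e^{n(x-E)}$ now gives

$$
e^{nE}\varepsilon_n+e^{nx}/m_n\ge e^{-nc-o(n)} .
$$

Since $r-x>c$, the second term is exponentially smaller than the right side. Thus $\limsup-\frac1n\log\varepsilon_n\le c+E_v(x)$. Let $x\uparrow r-c$ and use the continuity of $E_v$. ∎

*Proof of Theorem 2.* For the converse, Lemma S.7 gives $B_{v,c}\le c+E_v(r-c)$ when $r-c>r_v$. When $r-c<r_v$, this bound is infinite and holds trivially. Every protocol sequence satisfies Eq. (8) with $v=c=0$, so likewise $B_{v,c}\le E_0(r)$ for $r\ne r_0$.

For achievability with $c=0$, apply Proposition 1(ii) with $m=e^{nr}$ and optimize over $\alpha$. This proves Eq. (10), which agrees with Eq. (9) because $E_v\le E_0$.

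For $c>0$, put $\theta=e^{-nc}$ and use the reference

$$
\eta=(1-\theta)\,\eta_{n,0}\oplus\theta\,\eta_{n,v}\quad\text{on }R_1\oplus R_2 .
$$

Shift the Hamiltonian of $R_2$ by a constant so that $R_2$ also has weight $\theta$ in the thermal state of $R$. The ratios in Eq. (3) are unaffected by this shift. Keeping only the second component of $\eta$ shows that $C_u(\eta)\le nc+O(\log n)$ for finite $u\le v$.

On $R_1$, use the test from Proposition 1(ii) with $m_1=e^{nr}$ and some order $\alpha_1$. On $R_2$, use the test with $m_2=e^{n(r-c)}$ and some order $\alpha_2$ if $r>c$. If $r\le c$, use the identity test there and set $m_2=1$.

The direct sum of these tests is invariant. It accepts both $\tau_n\otimes\eta$ and the joint thermal state with probability

$$
\frac1m:=\frac{1-\theta}{m_1}+\frac{\theta}{m_2}\le2e^{-nr}.
$$

By (F1), it defines an assisted protocol for large $n$, and the rate is at least $r$. The error is $(1-\theta)\varepsilon_1+\theta\varepsilon_2$, where $\varepsilon_1$ and $\varepsilon_2$ are the errors of the two tests, and $\varepsilon_2=0$ if $r\le c$. Optimizing $\alpha_1$ and $\alpha_2$ separately gives Eq. (9). ∎

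### 2. The critical fluctuation scale

From now on, assume $[\rho,\tau]\ne0$ and $r_0<r<D$. Fix $r',r''$ with $r_0<r'<r<r''<D$. For every $v\in[0,\infty]$ and $x\in[r',r'']$,

$$
f_v(\alpha,x)\le f_0(\alpha,r'),\qquad E_v(x)\ge E_\infty(r'')>0 .
$$

The function $f_0(\cdot,r')$ has limits $-\infty$ and $0$ at the ends of $(0,1)$. Hence a single compact interval $J\subset(0,1)$ contains all maximizers of $f_v(\cdot,x)$ for these $v$ and $x$.

*Proof of Proposition 3.* By Theorem 2, $B_{v,0}(\rho;r)=E_v(r)$. This is nonincreasing in $v$, and it is continuous because $J$ is compact.

Let $\alpha_*$ maximize $f_\infty(\cdot,r)$, and put $v_*=s_{\alpha_*}$. The function $\alpha\mapsto\log Q(\alpha,v_*)=\log\sum p_{v_*}^\alpha q_{v_*}^{1-\alpha}$ is convex, so it lies above its tangent at $\alpha_*$. By Lemmas S.2 and S.3,

$$
\log Q(\alpha,\min\{v_*,s_\alpha\})\ge\log Q(\alpha,v_*)\ge-\alpha E_\infty(r)-(1-\alpha)r .
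$$

Thus $E_{v_*}(r)\le E_\infty(r)$, and so $E_v(r)=E_\infty(r)$ for all $v\ge v_*$.

For $v<v_*$, Lemma S.2 gives $E_v(r)\ge f_v(\alpha_*,r)>E_\infty(r)$. Hence $v_*$ is the least $v$ with $E_v(r)=E_\infty(r)$, which shows that $\alpha_*$ is unique. Danskin's theorem on $J$ then gives $E_\infty'(r)=-s_{\alpha_*}=-v_*$.

Finally, let $v<v'<v_*$, and let $\alpha$ maximize $f_{v'}(\cdot,r)$. We must have $s_\alpha>v'$, since otherwise $E_{v'}(r)=f_\infty(\alpha,r)\le E_\infty(r)$. Lemma S.2 now gives $E_v(r)\ge f_v(\alpha,r)>E_{v'}(r)$. ∎

## Appendix D: Energy cost of reliability (Proof of Theorem 4)

We keep the assumptions and the interval $J$ of Appendix C2, and put $L=\max_{\alpha\in J}s_\alpha$.

### 1. Converse bounds

For $0\le c\le r-r'$, we have $E_u(r-c)\le E_u(r)+Lc$ and $r-c>r_0\ge r_u$. Suppose that, for such a $c$, a protocol sequence of rate at least $r$ satisfies $\limsup\frac1nC_u(\eta_n)\le c$ along some subsequence. By Lemma S.7, its exponent is then at most

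$$
E_u(r)+(1+L)c.\tag{D1}
$$

*Lower bound in Eq. (12).* Choose $0<u_0<\min_{\alpha\in J}s_\alpha$. By Lemma S.2 and compactness, there is $b>0$ with $\alpha^{-1}\partial_u\log Q\ge b$ on $J\times[0,u_0]$. Therefore

$$
E_u(r)\le E_0(r)-bu\qquad(0\le u\le u_0).
$$

Decrease $u_0$ if necessary so that $bu_0\le r-r'$. Let $N=1+\lfloor2(1+L)\kappa/b\rfloor$.

Take any sequence allowed in the definition of $B^{[\kappa]}$. By Lemma S.1(c), for each $n$ there is $u\in\{u_0,u_0/2,\dots,2^{1-N}u_0\}$ with $C_u(\eta_n)\le u\beta\langle H_R\rangle_{\eta_n}/N$. Some value of $u$ occurs infinitely often. Along that subsequence, Eq. (D1) applies with

$$
c=\frac{u\kappa}{N}\le\frac{bu}{2(1+L)}\le r-r' .
$$

The exponent is therefore at most $E_0(r)-bu/2$. Consequently,

$$
E_0(r)-B^{[\kappa]}(\rho;r)\ge b\,u_0\,2^{-N}\ge\tfrac12\,b\,u_0\,2^{-2(1+L)\kappa/b}.
$$

*Upper bound in Eq. (11).* Lemma S.1(c), with a single term, gives $C_L(\eta_n)\le L\beta\langle H_R\rangle_{\eta_n}$. Also $E_L(r)=E_\infty(r)$, because $s_\alpha\le L$ on $J$. For $L\kappa\le r-r'$, Eq. (D1) yields

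$$
B^{[\kappa]}(\rho;r)\le E_\infty(r)+L(1+L)\kappa .
$$

For larger $\kappa$, a linear bound follows from $B^{[\kappa]}(\rho;r)\le E_0(r)<\infty$.

### 2. Achievability bounds

We use a reference whose energy distribution has a doubly exponential lower tail. Fix $\alpha\in(0,1)$, and note that $\Delta>0$ because $[\rho,\tau]\ne0$. Define

$$
\delta_\kappa:=\frac{\overline D_\alpha}{\alpha}(1-\alpha)^{\kappa/\Delta},\qquad
\chi(x):=\delta_\kappa(1-\alpha)^{-x/\Delta},\qquad x_z:=-\frac{h\cdot z}{n}.
$$

Take the lattice reference with

$$
\mathcal Z=\{z:\|z\|_1\le n^3,\ 0\le x_z\le\kappa\},\qquad
w(z)\propto\tilde w(z):=e^{-n\chi(x_z)-\|z\|_1/n}.
$$

The spectrum of $\beta H_R$ has width at most $\kappa n$, so the energy constraint holds. The term $z=0$ of the normalizing sum gives $w\le e^{n\delta_\kappa}\tilde w$. We apply Lemma S.6 with $u=0$ and distinguish three kinds of points.

1. Suppose $x_z\le\kappa-\Delta$ and $\|z\|_1\le n^3-2n$. Then all lower neighbours of $z$ lie in $\mathcal Z$. Since $\chi(x+\Delta)-\chi(x)=\chi(x)/s_\alpha$, we get $M_0(z)\le e^{2+n\chi(x_z)/s_\alpha}$. Hence $\tilde w(z)^\alpha M_0(z)^{1-\alpha}\le e^2$.
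2. Suppose $x_z>\kappa-\Delta$. Then $\alpha\chi(x_z)\ge(1-\alpha)\overline D_\alpha$, so $\tilde w(z)^\alpha\le Q(\alpha,0)^n$.
3. Suppose $\|z\|_1>n^3-2n$. Then $\tilde w(z)\le e^{2-n^2}$.

In case 1, use the second entry of the minimum in Eq. (B2). In cases 2 and 3, use the first entry, which is at most one. This gives

$$
\Omega_\alpha(n,\eta)^{1/\alpha}\le\mathrm{poly}(n)\,\exp\!\big[-n\big(s_\alpha\overline D_\alpha-\delta_\kappa\big)\big].\tag{D2}
$$

*Upper bound in Eq. (12).* Let $\alpha$ maximize $f_0(\cdot,r)$. Lemma S.4 with $m=e^{nr}$ and Eq. (D2) give

$$
B^{[\kappa]}(\rho;r)\ge E_0(r)-\frac{\overline D_\alpha}{\alpha}(1-\alpha)^{\kappa/\Delta}.
$$

*Lower bound in Eq. (11).* Now let $\alpha$ maximize $f_\infty(\cdot,r)$. By Lemma S.2, $g:=s_\alpha(\overline D_\alpha-\widetilde D_\alpha)$ is positive. Choose $\kappa_1\ge1$ with $\delta_{\kappa_1}\le g/2$.

Given $\kappa\le1$, use the reference above with parameter $\kappa_1$ for $n_1=\lfloor n\kappa/\kappa_1\rfloor$ of the copies, and the trivial reference for the rest. Its energy satisfies $\beta\langle H_R\rangle\le\kappa_1n_1\le\kappa n$. Equations (B1), (B3) and (D2) give

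$$
\Omega_\alpha(n,\eta)^{1/\alpha}\le\mathrm{poly}(n)\,\exp\!\big[-ns_\alpha\widetilde D_\alpha-n_1g/2\big].
$$

Lemma S.4 then yields $B^{[\kappa]}(\rho;r)\ge E_\infty(r)+\kappa g/(2\kappa_1)$.

The constants in all four bounds depend only on $\rho$, $\tau$ and $r$. Since $E_0(r)=B_{\rm GPO}(\rho;r)$ and $E_\infty(r)=B_{\rm TO}(\rho;r)$, taking $a$ large enough proves Theorem 4. ∎
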